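# A METHOD OF CENTERS WITH A CONDITION-FREE, DOUBLY EXPONENTIAL RATE FOR CONVEX POLYNOMIAL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a polynomial of degree at most $k$, convex on $\mathbb R^n$, be minimized over a polyhedron or a compact convex set. We give a deterministic method which, starting from a feasible point and a bound on its cost error, reduces that bound by a factor $\varepsilon$ in $\mathrm{poly}(n,k)\log\log(1/\varepsilon)$ operations. An operation is a gradient evaluation, the minimization of a convex quadratic over the feasible set, an exact arithmetic operation or comparison, or the extraction of a root to within a factor of two.

The bound is global and depends on neither the coefficients nor the feasible set. It requires no strong convexity, constraint qualification or uniqueness of the solution. As a consequence, the sign of the unconstrained infimum of a convex polynomial with integer coefficients can be decided in polynomially many arithmetic operations.

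## INTRODUCTION

Pironneau and Polak [15] showed that the rate of a method of centers [12] depends on its direction finding subproblem. With a linear program the rate can be sublinear. With a quadratic program it is linear, provided that the convex problem has a strictly feasible point and a cost which is strongly convex near the solution. Their estimate is asymptotic, and it deteriorates with the condition number. This leaves two questions. How fast can a method built on quadratic subproblems converge? Must its rate depend on the conditioning?

We answer both for costs which are polynomials, convex on all of $\mathbb R^n$. A total of $\mathrm{poly}(n,k)\log\log(1/\varepsilon)$ subproblems and other operations suffices, with no constant depending on the problem. The constraints are kept in the subproblems, which are therefore ordinary quadratic programs when the constraints are linear. Arithmetic is exact and counted at unit cost.

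The earlier results known to us are of three kinds.

* Some are polynomial in the dimension and need no nondegeneracy, but grow at least like $\log(1/\varepsilon)$. They include results for separable costs [11], $\ell_p$ regression [2], convex quartics [14] and general convex polynomials [19].
* Some grow like $\log\log(1/\varepsilon)$. Renegar obtained such bounds for polynomials in one variable [16], and for real algebraic problems at a cost exponential in $n$ [17]. Ye [21] obtained one for a quadratic on a ball. Lower bounds of this order appear in [16] and [10].
* Some give local superlinear convergence for degenerate or nonsmooth problems [7], [9], [13]. They assume a growth condition or an error bound, and their neighborhoods and constants depend on the problem.

We know of no earlier bound for convex polynomials which is both polynomial in $n$ and doubly logarithmic in $1/\varepsilon$, even for unconstrained quartics.

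Our center comes from classical geometry. Consider $(x+y-1)^4+(y-2)^8$, on which Newton's method converges only linearly. Along $(1,0)$ it has degree four, and its third derivative vanishes on the line $x+y=1$. Along that line it has degree eight, and its seventh derivative vanishes when $y=2$. These two lines are diameters in Newton's sense, and they meet at the minimizer. We show that every convex polynomial behaves approximately like this at all levels of the cost error, except near polynomially many exceptional levels.

Several ingredients are borrowed. Sections of convex functions of finite type were studied by Bruna, Nagel and Wainger [6]. Schulz [18] gave a weighted normal form at a point, of which Lemma 2-3 is a counterpart that is uniform in the coefficients and covers all levels. The exchange argument in Lemma 1-8 is that of [4]. The rule of squaring a step parameter after a success, and taking its root after a failure, is Abbott's [1].

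Section I collects the tools. Section II constructs the center and estimates its accuracy. Section III gives the complete method, its rate, and some consequences.

## SECTION I. PRELIMINARIES

The problem to be solved is

**1-1** $\qquad \min\{f^0(z)\mid z\in C\}.$

**1-2 Assumptions.**

i) $f^0$ is a polynomial, convex on $\mathbb R^n$, and a bound $k\ge2$ on its degree is known.

ii) $C$ is a polyhedron (possibly $\mathbb R^n$) or a compact convex set.

iii) We are given $z_0\in C$ and $t_0>0$ such that $f^0(z_0)-\inf_C f^0\le t_0$.

**1-3 Definition.** Each of the following is one *operation*:

* an evaluation of $\nabla f^0$ at a point of $\mathbb R^n$;
* the minimization of a convex quadratic function over $C$;
* an addition, subtraction, multiplication, division or comparison of real numbers;
* a *rough root*, which for $a>0$ and $2\le j\le k$ returns some number in $[a^{1/j},2a^{1/j}]$.

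The letter $P$ denotes a polynomial in $n$ and $k$ whose coefficients are absolute constants. It may change from one occurrence to the next. The coefficients of $f^0$ are not needed, since $k$ gradient evaluations determine the polynomial $\mu\mapsto\nabla f^0(x+\mu h)$ by interpolation.

We first remove the directions in which the cost is affine. Put $a_0=\nabla f^0(z_0)$, and let $N$ be the set of $v$ such that $f^0(z_0+v)=f^0(z_0)+\langle a_0,v\rangle$. This set is convex. It is a subspace, because a polynomial which vanishes on a segment vanishes on its line. By convexity, $f^0-\langle a_0,\cdot\rangle$ is invariant under translation by $N$.

The vector $a(v)=\nabla f^0(z_0+v)-a_0$ is orthogonal to $N$, and $\langle a(v),v\rangle>0$ exactly when $v\notin N$. Collect such vectors one at a time, taking each new $v\notin N$ from a basis of the common kernel of those already collected. In $P$ operations this produces a surjective linear map $A$ with kernel $N$. Thus
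$$f^0(z)=f(Az)+\langle a_0,z\rangle .$$
The polynomial $f$ is strictly convex. Indeed, if it were affine on a segment, it would be affine on every parallel line, contrary to the definition of $N$.

Let $\varphi(u)=\inf\{\langle a_0,z\rangle\mid z\in C,\ Az=u\}$. By 1-2, $\varphi$ is closed, proper and convex, and the infimum is attained when it is finite. Problem 1-1 becomes

**1-4** $\qquad \min F,\qquad F=f+\varphi .$

For a strictly convex quadratic $q$, minimizing $q+\varphi$ takes one subproblem over $C$. This subproblem yields the minimizer $u$ together with a point $z\in C$ such that $f^0(z)=F(u)$. If $N=\mathbb R^n$, one subproblem solves 1-1. Otherwise we work with 1-4, and again write $n$ for its dimension and $z$, $z_0$ for its variable and starting point.

Since $f$ grows superlinearly on every ray, $F$ has a unique minimizer $\hat z$. Put $\Delta(z)=F(z)-F(\hat z)$ and

**1-5** $\qquad D(x;h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle,\qquad B(x,t)=\{h\mid D(x;h)\le t,\ D(x;-h)\le t\}.$

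For $t>0$, $B(x,t)$ is a symmetric convex body. We write $|h|_{x,t}$ for the norm whose unit ball it is. By convexity, $B(x,at)\subset aB(x,t)$ for $a\ge1$. Because $-\nabla f(\hat z)\in\partial\varphi(\hat z)$,

**1-6** $\qquad D(\hat z;z-\hat z)\le\Delta(z).$

We use three classical inequalities for a polynomial $\phi$ of degree at most $k$ with $|\phi|\le1$ on $[-1,1]$:

* its coefficients are at most $4^k$ in modulus;
* $|\phi'|\le k^2$ on $[-1,1]$;
* $|\phi(\mu)|\le\cosh(k\operatorname{arccosh}|\mu|)\le(2|\mu|)^k$ for $|\mu|\ge1$.

See [8]. Applying the first in each variable, we see that a polynomial of degree at most $k$ which is bounded by 1 on $[-1,1]^n$ has coefficients at most $4^{nk}$ in modulus.

**1-7 Lemma.**

a) If $D(x;h)\le t$, then $h\in8k^2B(x,t)$ and $h\in 8k^4B(x+h,t)$.

b) If $h\in B(x,t)$, then $D(x;\mu h)\le k^4\mu^2t$ for $|\mu|\le1$, and $D(x;\mu h)\le(2|\mu|)^kt$ for $|\mu|\ge1$.

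c) If $D(x;x'-x)\le t$, then each of $B(x,t)$ and $B(x',t)$ is contained in $2^P$ times the other.

d) Write $D(x;\mu h)=\sum_{j=2}^k g_j\mu^j$ and $\rho=\max_j(|g_j|/t)^{1/j}$. Then $2^{-k}\rho\le|h|_{x,t}\le2\rho$.

**Proof.** Let $\phi(\mu)=D(x;\mu h)$.

a) On $[0,1]$ we have $|\phi-t/2|\le t/2$. With $\delta=1/(4k^2)$, the third inequality gives $\phi(-\delta)\le\frac t2(1+\cosh1)<2t$. Convexity gives $\phi(\pm\delta/2)\le t$, which is the first claim. The second inequality gives $D(x+h;-h)=\phi'(1)-\phi(1)\le k^2t$. Now apply the first claim at $x+h$.

b) Use $\phi(0)=\phi'(0)=0$ and $|\phi''|\le k^4t$ on $[-1,1]$. Outside that interval use the third inequality.

c) By (a), $d=x'-x$ lies in both $8k^4B(x,t)$ and $8k^4B(x',t)$. For $h\in B(x,t)$, (b) gives
$$D(x';h)+D(x';-h)=D(x;d+h)+D(x;d-h)-2D(x;d)\le2(18k^4)^kt .$$
The same argument applies with $x$ and $x'$ exchanged.

d) Let $h\neq0$. Then $\phi(\pm1/(2\rho))\le t$, which gives the upper bound. The coefficient inequality gives $|g_j|\le4^kt\,|h|_{x,t}^j$, and hence the lower bound. □

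A *frame at $(x,t)$* is an invertible matrix $M$ whose columns lie in $B(x,t)$ and which satisfies $B(x,t)\subset M[-2,2]^n$.

**1-8 Lemma.** A frame at any $(x,t)$ can be computed in $P$ operations.

**Proof.** Write $B=B(x,t)$. If $v\notin B$, change its sign if necessary so that $D(x;v)>t$, and put $\gamma=\nabla f(x+v)-\nabla f(x)$. By convexity, the form $a=\langle\gamma,\cdot\rangle/\langle\gamma,v\rangle$ satisfies $a(v)=1$ and $|a|\le1$ on $B$.

For $i=1,\dots,n$, choose $v_i\ne0$ in the common kernel of $a_1,\dots,a_{i-1}$. Rescale it so that $v_i/2\in B$ and $v_i\notin B$. By 1-7(d), this takes $k-1$ rough roots and at most $k+3$ doublings. Let $a_i$ be the form obtained from $v_i$.

The matrix $(a_i(v_j))$ is unit triangular. Hence the parallelepiped $\{h\mid |a_i(h)|\le1\text{ for all }i\}$, which contains $B$, has volume $2^n|\det(v_i)|$. The volume of $B$ is at least $|\det(v_i)|/n!$.

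Let $(m_i)$ be the basis dual to $(a_i)$. If some $m_i/2\notin B$, replace $a_i$ by the form obtained from $m_i/2$. This halves the volume of the parallelepiped, so it can happen at most $\log_2(2^nn!)$ times. When no replacement is possible, the vectors $m_i/2$ form a frame. □

The next lemma lets us verify the progress made by a subproblem.

**1-9 Lemma.** Let $q$ be a convex quadratic, and let $z^+$ minimize $q+\varphi$. Let $M$ be a frame at $(z^+,t)$, and put
$$\tau=16k^2\,\|M^T(\nabla f(z^+)-\nabla q(z^+))\|_1 .$$
If $\tau\le t$, then $\Delta(z^+)\le\tau$.

**Proof.** Put $r=\nabla f(z^+)-\nabla q(z^+)$. Since $-\nabla q(z^+)\in\partial\varphi(z^+)$,
$$F(z^++h)\ge F(z^+)+\langle r,h\rangle+D(z^+;h).$$
If $D(z^+;h)\le t$, then $|\langle r,h\rangle|\le\tau$ by 1-7(a). Otherwise, applying this to $th/D(z^+;h)$ gives $|\langle r,h\rangle|\le D(z^+;h)$. In both cases $F(z^++h)\ge F(z^+)-\tau$. □

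## SECTION II. CONSTRUCTION OF A CENTER

The following algorithm receives a point $x$, a number $t>0$ with $\Delta(x)\le t$, and a number $K\ge2$. It attempts to reduce the error bound to $t/K$. The integer $Q$ will depend only on $n$ and $k$.

**2-1 Algorithm** (center).

*Step 0.* Put $\Lambda=K^Q$. Compute a frame $M_0$ at $(x,t)$ and a frame $M_1$ at $(x,\Lambda t)$.

*Step 1.* By Gaussian elimination with complete pivoting, write
$$M_0^{-1}M_1=X\operatorname{diag}(d_i)\,Y,\qquad |d_1|\ge\dots\ge|d_n| .$$
Up to permutations of rows and columns, $X$ and $Y$ are unit triangular with entries in $[-1,1]$. Let $b_1,\dots,b_n$ be the columns of $M_0X$. Choose $p_i\in\{2,\dots,k\}$ to minimize $\max\{|d_i|^{p_i}/\Lambda,\ \Lambda/|d_i|^{p_i}\}$.

*Step 2.* For $i=1,\dots,n$, do the following.

* Choose $v_i\in\operatorname{span}(b_1,\dots,b_i)$ such that $\ell_j(v_i)=0$ for $j<i$ and $\|M_0^{-1}v_i\|_\infty=1$.
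* Let $\beta_i$ be the coefficient of $\mu^{p_i}$ in $f(x+\mu v_i)$. If $\beta_i\le0$, return $\tau=\infty$.
* Let the linear form $\ell_i$ be the coefficient of $\mu^{p_i-1}$ in $\nabla f(x+\mu v_i)$, divided by $p_i\beta_i$.
* If $p_i>2$, let $\theta_i$ be the coefficient of $\mu^{p_i-1}$ in $f(x+\mu v_i)$, divided by $p_i\beta_i$. If $p_i=2$, put $\theta_i=0$.

*Step 3.* Find the *center* $c$ from the equations $\theta_i+\ell_i(c-x)=0$, $i=1,\dots,n$.

*Step 4.* Let $z^+$ minimize $q+\varphi$, where
$$q(z)=\langle\nabla f(c),z-c\rangle+\sum_{i=1}^n\beta_i\,\ell_i(z-c)^2 .$$
Return $z^+$ and the number $\tau$ of Lemma 1-9.

Since $\ell_i(v_i)=1$, the matrix $(\ell_j(v_i))$ is unit triangular. Thus $c$ is well defined and $q$ is strictly convex. The algorithm takes $P+O(\log Q)$ operations.

**2-2 Theorem.** There is a polynomial $Q_0(n,k)$ with the following property. For every integer $Q\ge Q_0(n,k)$ and every problem 1-4, there is a set $\Sigma\subset\mathbb R$ of at most $nQ$ points such that Algorithm 2-1 returns $\tau\le t/K$ whenever $K\ge2$, $\Delta(x)\le t$ and
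$$\operatorname{dist}\big(\log_2(t_0/t),\Sigma\big)>2Q\log_2K .$$

The proof has three parts. Lemma 2-3 uses the volumes of the sets $B(\hat z,t)$ to find $\Sigma$, and shows that away from $\Sigma$ these sets scale like boxes. Lemma 2-7 deduces that the diameters are nearly flat. Lemma 2-8 shows that Steps 1 and 2 recover them.

For the rest of this section put
$$\kappa=\log_2K,\qquad \eta=\Lambda^{-1/k^2}=K^{-Q/k^2}.$$
We write $a\lesssim b$ or $a=O(b)$ when $|a|\le K^Pb$, where **$P$ does not depend on $Q$**. We write $a\approx b$ for positive quantities with $a\lesssim b\lesssim a$. Since $K\ge2$, factors $2^P$ are absorbed by this notation. A quantity which is $O(\eta)$ falls below any prescribed $K^{-P}$ once $Q$ exceeds a suitable polynomial. The finitely many requirements of this kind define $Q_0$.

**2-3 Lemma.** There is a set $\Sigma$ of at most $nQ$ points, independent of $t$ and $K$, with the following property. If $t$ and $K$ satisfy the distance condition of 2-2, then there are a basis $e_1,\dots,e_n$ and integers $2\le p_1\le\dots\le p_n\le k$ such that

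**2-4** $\qquad \big|\sum_i u_ie_i\big|_{\hat z,\lambda t}\approx\max_i|u_i|\lambda^{-1/p_i}\qquad$ for all $u\neq0$ and $\lambda\in[1/\Lambda,\Lambda]$.

**Proof.** For real $s$ let $B_s=B(\hat z,t_02^{-s})$, with norm $|\cdot|_s$, and put $V(s)=-\log_2\operatorname{vol}B_s$. The function $V$ is nondecreasing and has Lipschitz constant $n$.

For $h\ne0$, write $D(\hat z;\mu h)=\sum g_j\mu^j$ and put
$$\nu_h(s)=\max_{j:\,g_j\ne0}\frac{s+\log_2(|g_j|/t_0)}{j}.$$
This function is convex and piecewise affine, with slopes in $\{1/2,\dots,1/k\}$. By 1-7(d) it differs from $\log_2|h|_s$ by at most $k$. For a basis $e$, define the convex function
$$V_e(s)=\sum_i\nu_{e_i}(s)-\log_2|\det e| .$$

Since $B_s$ contains the cross-polytope with vertices $\pm e_i/|e_i|_s$, we have $V\le V_e+P_1$ everywhere, for a fixed polynomial $P_1$. Given $a<b$, choose $e$ orthogonal for the inner products of both John ellipsoids of $B_a$ and $B_b$. Each of these bodies lies in $\sqrt n$ times its inscribed John ellipsoid. After enlarging $P_1$, we therefore have

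**2-5** $\qquad V_e(a)\le V(a)+P_1,\qquad V_e(b)\le V(b)+P_1 .$

It follows that $V$ lies at most $2P_1$ above each of its chords. Its convex envelope $\bar V$ thus satisfies $V-2P_1\le\bar V\le V$, and the slopes of $\bar V$ lie in $[0,n]$. Let $\Sigma$ consist of the finite numbers among
$$\inf\{s\mid\bar V'_+(s)\ge l/Q\},\qquad l=1,\dots,nQ .$$
On an interval which avoids $\Sigma$, the slope of $\bar V$ varies by at most $1/Q$.

Now let $s=\log_2(t_0/t)$ and $S=Q\kappa$, and suppose that $I=[s-2S,s+2S]$ avoids $\Sigma$. If $\chi$ is the chord of $\bar V$ over $I$, then $\bar V\ge\chi-\kappa$ on $I$. Choose $e$ as in 2-5 for the endpoints of $I$, and let $\chi_e$ be the chord of $V_e$ over $I$. Then on $I$,
$$\chi-\kappa-P_1\le V-P_1\le V_e\le\chi_e\le\chi+3P_1 .$$

We draw two conclusions. First, $\chi_e-V_e\le\kappa+4P_1$. A corner of some $\nu_{e_i}$ in $[s-S,s+S]$ would have a slope jump of at least $1/k^2$. It would force $\chi_e-V_e\ge3S/(4k^2)$ at that point, which is impossible for large $Q$. So each $\nu_{e_i}$ has a constant slope $1/p_i$ on $[s-S,s+S]$. Rescale and reorder the $e_i$ so that $\nu_{e_i}(s)=0$ and the $p_i$ are nondecreasing. Then $|e_i|_{\hat z,\lambda t}\approx\lambda^{-1/p_i}$, and the triangle inequality gives the upper bound in 2-4.

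Second, $V_e\le V+\kappa+3P_1$. Hence, for $s'\in I$, the volume of $B_{s'}$ is at most $K^P$ times that of the cross-polytope with vertices $\pm e_i/|e_i|_{s'}$. Let $h=\sum u_ie_i\in B_{s'}$, and replace the $i$-th pair of vertices by $\pm h$. The new polytope still lies in $B_{s'}$, and the volume has been multiplied by $|u_i|\,|e_i|_{s'}$. This factor is therefore at most $K^P$, which gives the lower bound. □

From now on the hypotheses of Theorem 2-2 are in force. We use the coordinates $z=\hat z+\sum u_ie_i$, with their Euclidean norm, and divide the cost by $t$. Thus $\hat z=0$ and $t=1$. The quantities in Algorithm 2-1 transform covariantly under this change.

Write $G(u)=D(\hat z;u)=\sum_\alpha G_\alpha u^\alpha$, and give the monomial $u^\alpha$ the weight $w(\alpha)=\sum\alpha_i/p_i$. By 2-4, $0\le G\le\lambda$ on the box $|u_i|\le K^{-P}\lambda^{1/p_i}$. Therefore $G_\alpha=O(\lambda^{1-w(\alpha)})$. Taking $\lambda=\Lambda^{\pm1}$, we obtain

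**2-6** $\qquad G_\alpha=O\big(\Lambda^{-|w(\alpha)-1|}\big).$

There are at most $2^{n+k}$ monomials, so sums over them preserve our estimates. Let $E_p$ be the span of the $e_i$ with $p_i=p$, and let $\pi_p$ be the coordinate projection onto $E_p$. Let $T_{v,p}(u)$ denote the coefficient of $\mu^{p-1}$ in $G(u+\mu v)$.

**2-7 Lemma.** Let $v\in E_p$ and $\|v\|\approx1$. There is a linear form $L$ with
$$L=L\circ\pi_p,\qquad \|L\|\lesssim1,\qquad L(v)\approx1,$$
such that all coefficients of $T_{v,p}-L$ are $O(\eta)$.

**Proof.** By 2-6, the coefficient of $\mu^j$ in $G(\mu v)$ is $O(\eta)$ for $j\ne p$. By 2-4 and 1-7(d), the coefficient $\beta$ of $\mu^p$ then satisfies $|\beta|\approx1$. Since $G(\pm v)\ge0$, the integer $p$ is even and $\beta>0$.

Let $L$ consist of the linear terms of $T_{v,p}$ in the variables of $E_p$. Then $L(v)=p\beta$ and $\|L\|\lesssim1$. The constant term of $T_{v,p}$ comes from monomials of weight $1-1/p$. Its other linear terms come from monomials of weight $1-1/p+1/p_i$ with $p_i\ne p$. All these weights differ from 1 by at least $1/k^2$, so the corresponding coefficients are $O(\eta)$.

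For the nonlinear terms we use convexity. Let $a,u\in[-1,1]^n$. The polynomial $\psi(\mu)=\partial_a^2G(u+\mu v)$ is nonnegative and has coefficients $O(1)$. Its coefficient of $\mu^{p-1}$ is $\gamma=\partial_a^2T_{v,p}(u)$. Its terms of degree at least $p$ come from monomials of $G$ of weight at least $1+2/k$, so their coefficients are $O(\Lambda^{-2/k})$.

Evaluate $\psi$ at $\pm R$, where $R=1/\eta$. Since $p-1$ is odd, one of the two signs gives
$$|\gamma|R^{p-1}\lesssim R^{p-2}+\Lambda^{-2/k}R^k\lesssim R^{p-2}.$$
Thus $\gamma=O(\eta)$. By Taylor's formula, the nonlinear part of $T_{v,p}$ is $O(\eta)$ on the cube, and hence so are its coefficients. □

**2-8 Lemma.** Step 1 finds the integers $p_i$ of Lemma 2-3, and Step 2 does not return $\tau=\infty$. Moreover:

i) $\beta_i\approx1$, $\|v_i\|\approx1$, and $\max_i|\ell_i(u)|\approx\|u\|$ for $u\ne0$;

ii) $\ell_j(v_i)=O(\eta)$ whenever $p_i\ne p_j$;

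iii) all coefficients of $T_{v_i,p_i}-p_i\beta_i\ell_i$ are $O(\eta)$.

**Proof.** By 1-6, 1-7(a) and 2-4, $\|x\|\lesssim1$. By 1-7(c) and 2-4,
$$\|M_0^{\pm1}\|\lesssim1,\qquad M_1=\operatorname{diag}(\Lambda^{1/p_i})\,Z,\qquad\|Z^{\pm1}\|\lesssim1,$$
where the $p_i$ are those of Lemma 2-3. The matrices $X^{\pm1}$ and $Y^{\pm1}$ have norms at most $n2^n$. Comparing singular values gives $|d_i|\approx\Lambda^{1/p_i}$. Hence the expression minimized in Step 1 is $O(1)$ for the correct degree, and at least $K^{-P}\Lambda^{1/k}$ for any other. So Step 1 finds the correct degrees.

The vector $d_ib_i$ is a column of $M_1Y^{-1}$. Thus the $l$-th coordinate of $b_i$ is $O(\Lambda^{1/p_l-1/p_i})$, which is $O(\eta)$ if $p_l>p_i$. The normalization in Step 2 gives $\|v_i\|\approx1$, and $v_i$ is a combination of $b_1,\dots,b_i$ with coefficients $O(1)$. Therefore

**2-9** $\qquad \pi_pv_i=O(\eta)\quad$ for $p>p_i$.

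We control the components with $p<p_i$ by induction. Put $\delta_0=\eta$ and
$$\delta_i=\eta+\max_{j\le i}\|v_j-\pi_{p_j}v_j\| .$$
Suppose $\delta_j\le K^{-P}$ for a sufficiently large $P$, and apply Lemma 2-7 to $\pi_{p_j}v_j$. The coefficients of $T_{v,p}$ are polynomials in $v$ with coefficients $O(1)$. So $T_{v_j,p_j}$ differs from the resulting form $L$ by a polynomial with coefficients $O(\delta_j)$. Since $p_j\beta_j\ell_j=\nabla T_{v_j,p_j}(x)$ and $\ell_j(v_j)=1$, it follows that $\beta_j>0$ and

**2-10** $\qquad \beta_j\approx1,\qquad \|\ell_j\|\lesssim1,\qquad \ell_j=\ell_j\circ\pi_{p_j}+O(\delta_j),\qquad T_{v_j,p_j}=p_j\beta_j\ell_j+O(\delta_j).$

The last estimate holds coefficient by coefficient. The exponents hidden in 2-10 do not depend on $j$, because each $v_j$ is normalized afresh.

Assume 2-10 for all $j<i$. Let $E$ be the sum of the $E_p$ with $p<p_i$. Let $r<i$ be its dimension and $\pi$ the coordinate projection onto it. The matrix $(\ell_j(v_l))_{j,l\le r}$ is unit triangular with entries $O(1)$, so its inverse is $O(1)$. If $\delta_{i-1}$ is small enough, the inverse remains $O(1)$ when each $v_l$ is replaced by $\pi v_l$. Hence the $\pi v_l$ form a basis of $E$, and
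$$\|y\|\lesssim\max_{j\le r}|\ell_j(y)|\qquad\text{for }y\in E .$$
Since $\ell_j(v_i)=0$, 2-10 gives $\ell_j(\pi v_i)=O(\delta_{i-1})$ for $j\le r$. Thus $\pi v_i=O(\delta_{i-1})$. This is trivial if $r=0$.

Together with 2-9, this gives a single polynomial $P_2$, independent of $i$, such that $\delta_{i-1}\le K^{-P_2}$ implies $\delta_i\le K^{P_2}\delta_{i-1}$. For large $Q$, induction yields $\delta_n\le K^{nP_2}\eta=O(\eta)$. Statements (i)–(iii) now follow from 2-10 and the triangularity of the full matrix $(\ell_j(v_i))$. □

**Proof of Theorem 2-2.** We show that $\nabla q$ nearly agrees with $\nabla f$ at the unknown solution.

Let $p_i=2$ exactly for $i\le r$, where $r$ may be zero. The functions $f$ and $G$ differ by an affine function. Hence for $i>r$, 2-8(iii) gives
$$\theta_i=T_{v_i,p_i}(x)/(p_i\beta_i)=\ell_i(x)+O(\eta).$$
So $\ell_i(c)=O(\eta)$ for $i>r$, while $\ell_i(c)=\ell_i(x)$ for $i\le r$. In particular $\|c\|\lesssim1$.

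For $i\le r$ we have $2\beta_i\ell_i=\nabla^2f(x)v_i$. Symmetry of the Hessian and triangularity show that $\ell_j(v_i)=0$ for distinct $i,j\le r$. Put $y=\sum_{i\le r}\ell_i(c)v_i$. Then $\ell_j(c-y)=0$ for $j\le r$. By 2-8(ii), $\ell_j(c-y)=O(\eta)$ for $j>r$. Therefore $c=y+O(\eta)$.

For $i\le r$ and $\|u\|\lesssim1$, 2-8(iii) gives $\nabla^2G(u)v_i=2\beta_i\ell_i+O(\eta)$. Since $\nabla G(0)=0$,
$$\nabla G(c)=\int_0^1\nabla^2G(\mu y)\,y\,d\mu+O(\eta)=\sum_{i\le r}2\beta_i\ell_i(c)\,\ell_i+O(\eta).$$
Consequently

**2-11** $\qquad \nabla q(\hat z)-\nabla f(\hat z)=\nabla G(c)-\sum_{i=1}^n2\beta_i\ell_i(c)\,\ell_i=O(\eta).$

Monotonicity of $\partial\varphi$ gives $\langle\nabla q(z^+)-\nabla f(\hat z),z^+-\hat z\rangle\le0$. By 2-8(i), all eigenvalues of $\nabla^2q$ are $\approx1$. So 2-11 implies $z^+-\hat z=O(\eta)$, and then $\nabla f(z^+)-\nabla q(z^+)=O(\eta)$.

For large $Q$ we also have $G(z^+)\le1$. By 1-7(c), a frame at $(z^+,1)$ then has norm $O(1)$. Hence $\tau=O(\eta)$, which is at most $1/K$ for large $Q$. □

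## SECTION III. RATE OF CONVERGENCE OF THE METHOD OF CENTERS

Near the exceptional levels we need a step which always makes some progress.

**3-1 Lemma.** Given $x$ and $t>0$ with $\Delta(x)\le t$, one can compute in $P$ operations a point $x'$ with $\Delta(x')\le t/2$.

**Proof.** Let $M$ be a frame at $(x,t)$, and put
$$\Psi(h)=\langle\nabla f(x),h\rangle+\varphi(x+h)-\varphi(x).$$
Let $h$ minimize $\Psi(h)+3nk^4t\|M^{-1}h\|_2^2$, and put $a=\|M^{-1}h\|_1$. Comparison with $h=0$ gives $\Psi(h)\le-3a^2t$.

If $a>1$, then $h/a\in B(x,t)$, and convexity of $\Psi$ gives $F(x+h/a)-F(x)\le-3t+t$. This contradicts $\Delta(x)\le t$. Thus $a\le1$, and 1-7(b) gives $D(x;h)\le nk^4t\|M^{-1}h\|_2^2$. So $F(x+h)-F(x)$ is at most the optimal value of the subproblem, which is nonpositive.

Let $\hat h=\hat z-x$. Then $\Psi(\hat h)\le-\Delta(x)$. By 1-6 and 1-7(a), $\|M^{-1}\hat h\|_2^2\le256nk^8$. With $W=768n^2k^{12}$, comparison with $\mu\hat h$ yields
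$$F(x+h)-F(x)\le-\mu\Delta(x)+W\mu^2t,\qquad0\le\mu\le1 .$$
If $\Delta(x)>t/2$, the choice $\mu=1/(4W)$ shows that the cost falls by at least $t/(16W)$. It is therefore enough to repeat this step $8W$ times, with the same $t$ and a new frame each time. □

**3-2 Algorithm** (method of centers). Fix $Q=\lceil Q_0(n,k)\rceil$.

*Step 0.* Reduce 1-1 to 1-4. Set $z=z_0$, $t=t_0$ and $K=2$.

*Step 1.* If $t\le\varepsilon t_0$, stop. Otherwise replace $z$ by the point given by Lemma 3-1, and replace $t$ by $t/2$.

*Step 2.* Apply Algorithm 2-1 to $(z,t,K)$.

*Step 3.* If $\tau\le t/K$, replace $(z,t,K)$ by $(z^+,t/K,K^2)$. Otherwise replace $K$ by $\max\{2,\sqrt K\}$. Go to Step 1.

The values of $K$ have the form $2^{2^l}$, so Step 3 can be carried out by storing earlier values.

**3-3 Theorem** (global doubly exponential convergence). There is a polynomial $N(n,k)$ such that, under Assumptions 1-2 and for every $\varepsilon\in(0,1/4]$, Algorithm 3-2 produces $z\in C$ with
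$$f^0(z)-\min_Cf^0\le\varepsilon t_0$$
in at most $N(n,k)\log_2\log_2(1/\varepsilon)$ operations in the sense of 1-3.

**Proof.** Lemmas 3-1 and 1-9 show that $\Delta(z)\le t$ throughout. Each iteration takes $P$ operations, so it remains to count the iterations.

Adjoin 0 to the set $\Sigma$ of Theorem 2-2, and put $L=\log_2(1/\varepsilon)$. At each execution of Step 2, put
$$s=\log_2(t_0/t),\qquad \kappa=\log_2K,\qquad d=\operatorname{dist}(s,\Sigma).$$
Then $d\le s\le L+1$. Call the iteration a success if $\tau\le t/K$, and a failure otherwise. Before the next Step 2, a success increases $s$ by $\kappa+1$ and a failure increases it by 1. By Theorem 2-2, a failure implies $d\le2Q\kappa$.

We claim that at every iteration

**3-4** $\qquad d\le8Q\kappa .$

Initially $d\le1$. Let primes denote the next values. After a success,
$$d'\le8Q\kappa+\kappa+1\le16Q\kappa=8Q\kappa' .$$
After a failure,
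$$d'\le2Q\kappa+1\le4Q\kappa\le8Q\kappa' .$$
This proves 3-4.

For each integer $l\ge0$, the values of $s$ with $2^l\le d<2^{l+1}$ lie in at most $2|\Sigma|$ intervals of length $2^l$. By 3-4, a success at such a value advances $s$ by at least $2^l/(8Q)$. Each interval therefore accounts for at most $8Q+1$ successes. Only $l\le\log_2(L+1)$ can occur, and at most $2|\Sigma|$ iterations have $d<1$. The number of successes is thus at most
$$2|\Sigma|\,\big[1+(8Q+1)(1+\log_2(L+1))\big].$$

A success doubles $\kappa$, and a failure with $\kappa>1$ halves it. Such failures are therefore no more numerous than the successes. A failure with $\kappa=1$ has $d\le2Q$, and there are at most $(4Q+1)|\Sigma|$ of these. Since $|\Sigma|\le nQ+1$ and $L\ge2$, the theorem follows. □

The number $\varepsilon$ enters only through the stopping test. With this test removed, the error after $T\ge N$ operations is at most $t_0\,2^{-2^{T/N}}$. The following standard argument shows that a rate of this form is the best possible in rational arithmetic.

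**3-5 Proposition.** Let $f^0(z)=z^4/4-2z$ and $C=\mathbb R$. Consider any method which starts from finitely many rational numbers, and whose rough roots are returned as powers of two. There is a constant $a>1$ such that its error after $T\ge1$ operations is at least $2^{-a^T}$.

**Proof.** Here a gradient evaluation or a subproblem amounts to a bounded number of arithmetic operations. Each operation thus multiplies the largest bit length by at most a constant. A rational $z$ with denominator $b$ satisfies $|z^3-2|\ge b^{-3}$. The minimizer is $2^{1/3}$, and the second derivative is positive there. So the cost error at $z$ is at least a constant times $b^{-6}$. □

When the subproblems are easy, Theorem 3-3 bounds the total arithmetic.

**3-6 Corollary.** Let Assumptions 1-2 hold and let $\varepsilon\in(0,1/4]$. Suppose that either

a) $C$ is an affine subspace given by at most $n$ equations, or

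b) $C$ is the set of feasible flows in a network with $n$ arcs, and $f^0$ is a sum of convex polynomials of the individual arc flows.

Then accuracy $\varepsilon t_0$ is reached with $\mathrm{poly}(n,k)\log_2\log_2(1/\varepsilon)$ gradient evaluations, arithmetic operations, comparisons and rough roots.

**Proof.** In case (a), each subproblem is a linear system.

In case (b), use coordinate vectors in the reduction to 1-4 and in Lemma 1-8. All frames are then diagonal, and $X$ and $Y$ are permutation matrices. Each $v_i$ and $\ell_i$ involves only one coordinate. Every subproblem is therefore a flow problem with separable convex quadratic cost. Végh [20] solves such problems with a number of arithmetic operations and comparisons polynomial in the size of the network. □

Case (a) includes $\ell_p$ regression for even $p$, with no dependence on the conditioning of the data. For polynomial arc costs, case (b) replaces the logarithmic dependence on the accuracy in [11] by a doubly logarithmic one. The rate is also fast enough to settle exact questions.

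**3-7 Corollary.** Let $f^0$ be a polynomial known to be convex on $\mathbb R^n$, of degree at most $k$. Suppose it is given by $m$ monomials with integer coefficients of at most $b\ge2$ bits. Whether $f^*=\inf_{\mathbb R^n}f^0$ is negative, zero or positive can be decided with $\mathrm{poly}(n,k,m,\log b)$ arithmetic operations and comparisons on rational numbers.

**Proof.** In the reduction of Section I, $f^*=-\infty$ exactly when $a_0$ is not orthogonal to the kernel of $A$. Suppose that $f^*$ is finite.

By quantifier elimination [5, Ch. 14], the set $\{y\mid f^0(z)\le y\text{ for some }z\}$ is described by univariate integer polynomials of degree at most $k^{cn}$ and bit size at most $bk^{cn}$, for an absolute constant $c$. Its endpoint $f^*$ is a root of a nonzero one among them. Cauchy's root bounds therefore give a number $H=2^{2^e}$, with $e$ at most a constant times $n\log k+\log b$, such that
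$$|f^0(0)|\le H,\qquad |f^*|\le H,\qquad\text{and either } f^*=0\ \text{ or }\ |f^*|\ge1/H .$$

Compute $H$ by $e$ squarings. Apply 3-6(a) with $z_0=0$, $t_0=2H$ and $\varepsilon=1/(4H^2)$. The output satisfies $0\le f^0(z)-f^*\le1/(2H)$. Hence $f^*<0$ exactly when $f^0(z)<0$, and $f^*>0$ exactly when $f^0(z)\ge1/H$.

Gradients are computed from the monomials, so only the rough roots remain to be eliminated. Take them to be powers of two. After $T$ arithmetic operations and rough roots, every number has at most $b\,a^T$ bits, for an absolute constant $a$. Repeated squaring and binary search on the exponent then find each rough root with $\mathrm{poly}(T,k,\log b)$ arithmetic operations and comparisons. □

The numbers in 3-7 may have exponentially many bits, so this is not a polynomial bound on bit operations. By [3], it places the problem, with convexity promised and the degree in unary, in $\mathrm P^{\mathrm{PosSLP}}$, and hence in the counting hierarchy.

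## CONCLUSION

For convex polynomial costs, quadratic subproblems support a global doubly exponential rate which does not depend on the conditioning. The gain comes from building the quadratic model at a center defined by diameters. Such a center is accurate except near polynomially many levels, and passing each of these takes $\mathrm{poly}(n,k)\log\log(1/\varepsilon)$ operations.

The polynomial $N(n,k)$ is large, and we have not tried to reduce it or to study rounding errors. Our proof also keeps the constraints intact in the subproblems. It remains open whether a similar bound holds when many convex polynomial constraints must be replaced by quadratic models as well.
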